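\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Sine}{\mathrm{Sine}_\beta}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}

\title{\bf The density of states determines the local statistics of unitary ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider unitary invariant ensembles whose weight is an arbitrary measure, which may depend on the matrix size and oscillate on any scale.
We prove that the local eigenvalue statistics converge if and only if the one-point function converges on the same scale, and that the limit depends only on the limiting one-point function.
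Every locally finite measure occurs, so this classifies all local limits of unitary ensembles.
The proof rests on the fact that the average of the centered phase of the characteristic polynomial is a harmonic map into a negatively curved disk.
For general $\beta>0$ we prove the case of constant density: $\beta$-ensembles with arbitrary weights converge to the $\Sine$ process if and only if their one-point functions converge to Lebesgue measure.
\end{abstract}

\section{Introduction and results}

Universality theorems for invariant ensembles start from an assumption on the potential, and some assumption is needed.
Extending work of Forrester, Baik \cite{Baik} showed that a potential oscillating on the scale of the eigenvalue spacing changes both the density of states and the local correlations of the circular unitary ensemble.
When the number of periods is a multiple of the number of eigenvalues, his limiting correlation functions are
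\begin{equation}\label{eq:baik}
	\rho(x_1)\cdots\rho(x_m)\det\bigg[\frac{\sin\pi(x_a-x_b)}{\pi(x_a-x_b)}\bigg]_{a,b=1}^m ,
\end{equation}
where $\rho$ is the density of states in units of the mean spacing.
The potential enters only through $\rho$, and universality fails exactly when $\rho$ is not constant.

In this paper we show that this feature is shared by all unitary ensembles.
A potential, however irregular, can affect the local limit only by affecting the local density of states.

For $\beta>0$, $N\ge1$ and a finite positive Borel measure $\mu$ on $\R$, the $\beta$-ensemble with weight $\mu$ is the probability measure
\begin{equation}\label{eq:density}
	\frac1{Z}\prod_{1\le a<b\le N}|x_a-x_b|^\beta\prod_{a=1}^N\mu(dx_a).
\end{equation}
The only assumption is that $0<Z<\infty$.
A \emph{unitary ensemble} is the case $\beta=2$. Throughout,
\begin{itemize}
\item $\xi=\sum_a\delta_{x_a}$ is the eigenvalue point process, and
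\item $\rho=\E\xi$ is the density of states, a measure of mass $N$, and $F(x)=\rho((-\infty,x])$.
\end{itemize}
The class~\eqref{eq:density} is invariant under affine changes of variable.
Hence a local limit, at any location and scale, is simply the limit of a sequence $\xi_n$ of such ensembles with arbitrary $N_n$ and $\mu_n$.
Circular ensembles are included through the substitution $x=c\tan(\theta/2)$ (after slightly moving an atom at $\theta=\pi$, if there is one).
Measures on $\R$ are given the vague topology, and limiting point processes may have multiple points.

Our main result, Theorem~\ref{thm:main}, states that unitary ensembles $\xi_n$ converge if and only if $\rho_n$ converges, and that the possible limits are in bijection with the locally finite measures on $\R$.
In particular, convergence to the sine process, to the Airy process, or to~\eqref{eq:baik} follows from convergence of the one-point function alone.
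Theorem~\ref{thm:beta} gives the same conclusion for every $\beta>0$ when the limiting density is constant.

For fixed $N$, the whole of $\rho$ determines the ensemble by the convexity argument of density functional theory (see \cite{CCL}).
The issue here is locality. We know $\rho_n$ only approximately and only on bounded sets, while the interaction has long range and almost all eigenvalues lie elsewhere.
The closest earlier results are due to Lubinsky \cite{Lub08}, who showed that sine kernel universality is equivalent to a limit along the diagonal when the weight is positive and continuous at the point.
See also \cite{ALS}, and \cite{LL} for the soft edge.
These results assume regularity of the weight and identify one particular kernel.
Subsequential limits of the kernel were related to de Branges spaces in \cite{Lub09}.
For a fixed measure $\mu$, local criteria in terms of $\mu$, including necessary and sufficient ones, are given in \cite{ELS,ELW}.
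For general $\beta$ and smooth potentials see \cite{BEY}, and see \cite{Assiotis,BH,CL} for recent characterizations of the $\Sine$ process by its Gibbs property or its loop equations.

We use a different method.
To each unitary ensemble we attach a map from the upper half plane to the unit disk which solves an elliptic equation with boundary values $e^{2\pi iF}$.
The equation involves neither $\mu$ nor $N$, and it has a maximum principle.
We know of no such equation when $\beta\neq2$, and we leave open whether Theorem~\ref{thm:main} extends to $\beta\ne2$ for nonconstant densities.

\subsection{Orthogonal polynomials}

We take $\beta=2$ until Section~\ref{sec:beta}.
For $z=x+iy$ in the upper half plane $\C_+$, set
\begin{equation}\label{eq:s}
	s(z)=\E\exp\bigg(2i\int\arg(z-t)\,(\xi-\rho)(dt)\bigg),
	\qquad
	\Gamma(z)=\int\frac{(\xi-\rho)(dt)}{z-t}.
\end{equation}
Call an ensemble \emph{smooth} if $\mu$ has a smooth density of compact support.
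Restricting $\mu$ to a large interval and mollifying it shows that every ensemble is a weak limit on $\R^N$ of smooth ones.
In this subsection the ensemble is smooth.
Since $\xi$ takes integer values and $\rho(\R)=N$, dominated convergence gives
\begin{equation}\label{eq:bdry}
	\lim_{z\to t}s(z)=e^{2\pi iF(t)},\qquad t\in\R .
\end{equation}

Let $p_\ell=\kappa_\ell\pi_\ell$ be the orthonormal polynomials of $\mu$, where $\pi_\ell$ is monic.
For $a,b\in\C^2$ write $a\wedge b=a_1b_2-a_2b_1$, and set
\[
	v(z)=\begin{pmatrix}\pi_N(z)\\ \kappa_{N-1}^2\pi_{N-1}(z)\end{pmatrix},
	\qquad
	w(z)=\int\frac{v(t)}{z-t}\,\mu(dt).
\]
The process $\xi$ is determinantal with respect to $\mu$, with kernel
\[
	K(z,t)=\sum_{\ell<N}p_\ell(z)p_\ell(t)=\frac{v(z)\wedge v(t)}{z-t}.
\]
In particular
\begin{equation}\label{eq:var}
	\E\bigg|\int f\,d(\xi-\rho)\bigg|^2=\frac12\iint|f(t)-f(t')|^2K(t,t')^2\,\mu(dt)\mu(dt').
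\end{equation}
On $\C\setminus\R$, using the principal branch of the logarithm, define
\[
	\Omega(z)=\exp\int\log(z-t)\,\rho(dt),\qquad
	A=\frac v\Omega,\qquad B=\Omega w,\qquad
	P(z)=\frac1{\Omega(z)}\prod_{a=1}^N(z-x_a).
\]
We use the known formulas for ratios of characteristic polynomials \cite{SF,BDS,BOS}.
In the above notation they state that, for $2m$ distinct points $z_a,\zeta_a\in\C\setminus\R$,
\begin{equation}\label{eq:ratio}
	\E\prod_{a=1}^m\frac{P(z_a)}{P(\zeta_a)}
	=\det\bigg[\frac{A(z_a)\wedge B(\zeta_b)}{\zeta_b-z_a}\bigg]_{a,b=1}^m
	\bigg/\det\bigg[\frac1{\zeta_b-z_a}\bigg]_{a,b=1}^m .
\end{equation}
Since $s(z)=\E[P(z)/P(\bar z)]$, the case $m=1$ gives $s=A\wedge\bar B$.

The main observation is that $s$ satisfies a closed equation, and that $A$ and $B$ can be recovered from it.
We write $\partial=\partial/\partial z$.

\begin{lemma}\label{lem:pde}
For a smooth unitary ensemble, the following hold on $\C_+$:
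\begin{gather}
	1-|s|^2=4y^2\,\E|\Gamma|^2>0, \label{eq:svar}\\
	(1-|s|^2)\,\partial\bar\partial s+\bar s\,\partial s\,\bar\partial s=0, \label{eq:pde}\\
	A'=\frac{\partial s}{1-|s|^2}(\bar A-\bar sA),\qquad
	B=\frac{\bar A-\bar sA}{A\wedge\bar A},\qquad
	\frac{|\partial s|}{1-|s|^2}\le\frac1{2y}. \label{eq:ode}
\end{gather}
\end{lemma}

\begin{proof}
We have $A\wedge B=v\wedge w=\int K(z,t)\mu(dt)=1$.
Differentiating $v(z)\wedge v(t)=(z-t)K(z,t)$ in $z$ and using $\int\partial_zK(z,t)\mu(dt)=0$, we find
\[
	v'\wedge w=\int\frac{K(z,t)}{z-t}\,\mu(dt)=\int\frac{K(t,t)}{z-t}\,\mu(dt)=\frac{\Omega'}{\Omega}.
\]
The middle equality holds because $(p_\ell(z)-p_\ell(t))/(z-t)$ is orthogonal to $p_\ell(t)$.
Hence $A'\wedge B=0$, and then also $A\wedge B'=0$. Therefore
\[
	A'=\alpha B,\qquad B'=\gamma A
\]
with holomorphic scalar functions $\alpha$ and $\gamma$, where $\alpha=A\wedge A'=-K(z,z)/\Omega^2$.
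It follows that
\begin{equation}\label{eq:ds}
	\partial s=\alpha\,B\wedge\bar B,\qquad
	\bar\partial s=\bar\gamma\,A\wedge\bar A,\qquad
	\partial\bar\partial s=\alpha\bar\gamma\,B\wedge\bar A=-\alpha\bar\gamma\bar s .
\end{equation}
The Pl\"ucker identity for the four vectors $A,B,\bar A,\bar B$ reads
\begin{equation}\label{eq:plucker}
	(A\wedge\bar A)(B\wedge\bar B)=1-|s|^2 .
\end{equation}
Together with~\eqref{eq:ds}, this proves~\eqref{eq:pde}.

By~\eqref{eq:var}, $\E|\Gamma(z)|^2=\det M$, where $M=\int v(t)v(t)^T|z-t|^{-2}\mu(dt)$ is positive definite.
By orthogonality, the matrix $\int\frac{v(z)-v(t)}{z-t}v(t)^T\mu(dt)$ has upper right entry $1$ and all other entries $0$.
Taking its imaginary part gives $yM=-\im(vw^T)=-\im(AB^T)$.
Thus
\[
	4y^2\det M=-\det(AB^T-\bar A\bar B^T)=(A\wedge\bar A)(B\wedge\bar B),
\]
which is~\eqref{eq:svar}.

Finally, $A\wedge\bar A=2iyK(z,\bar z)/|\Omega|^2\ne0$.
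The formula for $B$ follows from $A\wedge B=1$ and $\bar A\wedge B=\bar s$.
By~\eqref{eq:ds} and~\eqref{eq:plucker}, $\partial s/(1-|s|^2)=\alpha/(A\wedge\bar A)$.
This gives the formula for $A'$, and also the inequality, because $|K(z,z)|\le K(z,\bar z)$.
\end{proof}

\subsection{A maximum principle}

Equation~\eqref{eq:pde} says that $s$ is a harmonic map into the unit disk with the metric
\begin{equation}\label{eq:metric}
	\frac{|ds|^2}{1-|s|^2}=d\theta^2+\tan^2\theta\,d\phi^2,\qquad s=e^{i\phi}\sin\theta,\quad 0\le\theta<\frac\pi2 .
\end{equation}
This equation is known in physics as the massless complex sine-Gordon equation, or the classical $SU(2)/U(1)$ coset model \cite{BCR}.
The curvature of~\eqref{eq:metric} is $-2/\cos^2\theta$. Its sign yields the following estimate, in which $\|\cdot\|$ is the distance to the nearest integer.

\begin{theorem}\label{thm:max}
Let $(s,F)$ and $(\tilde s,\tilde F)$ come from any two unitary ensembles, possibly with different numbers of eigenvalues.
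Then for all $c\in\R$ and $z=x+iy\in\C_+$,
\begin{equation}\label{eq:max}
	|s(z)-e^{2\pi ic}\tilde s(z)|\le\frac4{\sqrt\pi}\int_\R\frac{y}{(x-t)^2+y^2}\,\|F(t)-\tilde F(t)-c\|^{1/2}\,dt .
\end{equation}
\end{theorem}

\begin{proof}
Both sides are continuous under weak convergence of the ensembles with fixed numbers of eigenvalues, so we may assume that the ensembles are smooth.
Let $d$ be the distance defined by~\eqref{eq:metric}. It is at least the Euclidean distance and at most $\pi$.

The distance between two harmonic maps into a complete, simply connected manifold of nonpositive curvature is subharmonic \cite{SY}.
The metric~\eqref{eq:metric} is not complete, but the conclusion still holds.
Indeed, on a compact subset of $\C_+$ both maps take values in a disk $\{\theta\le\theta_0\}$ with $\theta_0<\pi/2$.
Continue $\tan\theta$ beyond $\theta_0$ to a smooth, convex, increasing function on $[0,\infty)$.
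This defines a complete metric of nonpositive curvature on the plane.
In both metrics the retraction $\theta\mapsto\min(\theta,\theta_0)$ does not increase lengths, so the two distances agree on the disk.

Rotations are isometries. Hence $h=d(s,e^{2\pi ic}\tilde s)$ is a bounded subharmonic function on $\C_+$.
Fix $t\in\R$ and let $\delta=2\pi\|F(t)-\tilde F(t)-c\|$.
Two points near the unit circle can be joined by two radial segments and an arc of the circle $\theta=\frac\pi2-r$.
By~\eqref{eq:bdry}, this gives
\[
	\limsup_{z\to t}h(z)\le\inf_{0<r<\pi/2}(2r+\delta\cot r)\le2\sqrt{2\delta}.
\]
A bounded subharmonic function on $\C_+$ is at most the Poisson integral of any bounded continuous majorant of its boundary values. This proves~\eqref{eq:max}.
\end{proof}

For example, if two densities of states agree on $[-R,R]$, then by~\eqref{eq:svar} the variances of the two Stieltjes transforms at $z=i$ differ by at most $C/R$, with an absolute constant $C$.
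We also note, by comparing $s$ with the constant map $0$, that $\arcsin|s|$ is subharmonic.

\subsection{Correlation functions}

\begin{theorem}\label{thm:main}
For every locally finite positive measure $\rho$ on $\R$ there is a point process $\calP_\rho$ with intensity $\rho$ such that the following hold.
\begin{itemize}
\item[(a)] If $\xi_n$ are any unitary ensembles and $\rho_n\to\rho$ vaguely, then $\xi_n\to\calP_\rho$ in distribution, and all correlation measures converge vaguely.
\item[(b)] If unitary ensembles $\xi_n$ converge in distribution, then $\rho_n$ converges vaguely to a locally finite measure.
\item[(c)] Every locally finite positive measure is the limit of such a sequence $\rho_n$.
\end{itemize}
Hence $\rho\mapsto\calP_\rho$ is a bijection onto the set of all limits of unitary ensembles.
\end{theorem}

\begin{proof}
By Hadamard's inequality, the $m$-point correlation measure of $\xi_n$ is at most $\rho_n^{\otimes m}$.
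Suppose that $\rho_n\to\rho$.
Then $\xi_n$ is tight and all moments of $\xi_n(I)$ are bounded for each bounded interval $I$.
So convergence in distribution implies convergence of all correlation measures, and the limit has intensity $\rho$.
We show that $\xi_n$ does converge.
Interlacing two sequences then shows that the limit depends only on $\rho$, and we call it $\calP_\rho$.
By approximation we may assume that each $\xi_n$ is smooth.

\medskip\noindent\emph{Convergence of $s_n$.}
Choose $t_0$ with $\rho(\{t_0\})=0$. Then $F_n-F_n(t_0)$ converges almost everywhere.
Multiply $\Omega_n$ by $e^{i\pi F_n(t_0)}$ on $\C_+$, and by the conjugate constant on the lower half plane.
This multiplies $s_n=A_n\wedge\bar B_n$ by $e^{-2\pi iF_n(t_0)}$, and it preserves~\eqref{eq:ratio} and Lemma~\ref{lem:pde}.
With this normalization, Theorem~\ref{thm:max} and dominated convergence show that $s_n$ converges locally uniformly to a function $s$.
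Since $\arcsin|s|$ is subharmonic, either $|s|=1$ everywhere or $|s|<1$ everywhere.

\medskip\noindent\emph{Convergence of $\Gamma_n$.}
By~\eqref{eq:svar}, $\E|\Gamma_n|^2\le1/(4y^2)$, so the random holomorphic functions $\Gamma_n$ are tight for locally uniform convergence.
We claim that they converge in distribution.
If $|s|=1$, they tend to $0$ by~\eqref{eq:svar}.

Suppose that $|s|<1$.
For a real $2\times2$ matrix $g$ with $\det g>0$, the substitution $(A,B)\mapsto(gA,gB/\det g)$ preserves~\eqref{eq:ratio} and~\eqref{eq:ode}.
Since $A_n\wedge\bar A_n$ is a positive multiple of $i$, we can use it to arrange that $A_n(i)=(i,1)^T$.
By~\eqref{eq:ode},
\[
	|A_n'|\le\frac{|A_n|}{y},\qquad \big|\partial\log|A_n\wedge\bar A_n|\big|\le\frac1{2y}.
\]
Hence $A_n$ and $B_n$ are locally bounded, and they form normal families.
Any limit point $(A,B)$ satisfies $A\wedge\bar B=s$, $A(i)=(i,1)^T$ and~\eqref{eq:ode}.
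Along a path starting at $i$, the first equation of~\eqref{eq:ode} is a real linear differential equation for $A$ whose coefficients depend only on $s$.
Thus $s$ determines $A$, and then $B$. So $(A_n,B_n)$ converges.

Let $X_n(z)=P_n(z)/P_n(\bar z)$ for $z\in\C\setminus\R$. Then
\[
	|X_n|=1,\qquad X_n(\bar z)=\overline{X_n(z)},\qquad \partial X_n=\Gamma_nX_n\quad\text{on }\C_+ .
\]
The pairs $(X_n,\Gamma_n)$ are therefore tight, and any limit point $(X,\Gamma)$ satisfies the same relations.
By~\eqref{eq:ratio} with $\zeta_a=\bar z_a$, the moments $\E\prod_aX(z_a)$ are determined by $(A,B)$ for generic $z_1,\dots,z_m$, and by continuity for all of them.
These are all the mixed moments of the bounded field $X$.
They determine its law, and hence the law of $\Gamma=\partial X/X$. This proves the claim.

\medskip\noindent\emph{Convergence of $\xi_n$.}
Let $f\in C_c^\infty(\R)$ be real, and let $f_\epsilon$ be its harmonic extension at height $\epsilon$. Then
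\[
	\int f_\epsilon\,d(\xi_n-\rho_n)=-\frac1\pi\int f(x)\im\Gamma_n(x+i\epsilon)\,dx
\]
converges in distribution.
The function $r=f-f_\epsilon$ vanishes at $\pm\infty$, and $\eta_\epsilon=\sup_t(1+t^2)|r'(t)|$ tends to $0$ with $\epsilon$.
In the variable $\arctan t\in\R/\pi\Z$, the function $r$ is $\eta_\epsilon$-Lipschitz. This implies that
\[
	|r(t)-r(t')|\le\frac\pi2\,\eta_\epsilon\,\bigg|\frac1{i-t}-\frac1{i-t'}\bigg| .
\]
By~\eqref{eq:var} and~\eqref{eq:svar}, $\Var\int r\,d\xi_n\le\eta_\epsilon^2$ for all $n$.
Hence $\int f\,d(\xi_n-\rho_n)$ converges in distribution, and so does $\int f\,d\xi_n$.
This proves (a).

\medskip
For (b), recall that $\Var\xi_n(I)\le\rho_n(I)$.
If $\rho_n(I)$ were unbounded for a bounded interval $I$, Chebyshev's inequality would contradict tightness.
So $\rho_n$ is relatively compact, and by (a) each of its limit points is the intensity of $\lim\xi_n$.

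For (c), every $\rho$ is a vague limit of smooth compactly supported densities whose masses are positive integers: truncate, mollify, and add a distant bump.
It suffices to realize such a density $\rho$, of mass $N$, exactly.
We use the standard argument for balanced metrics \cite{Donaldson}.
Let $e(t)=(1,t,\dots,t^{N-1})^T$, and minimize $\int\log(e^TSe)\,d\rho$ over positive definite matrices $S$ with $\det S=1$.
The integral $\int\log|q|\,d\rho$ is bounded below over polynomials $q$ of degree less than $N$ with unit coefficient vector, as one sees by factoring $q$.
So the functional is at least $N\log\lambda_{\max}(S)-C$, and a minimizer exists.
It satisfies
\[
	\int\frac{ee^T}{e^TSe}\,d\rho=\lambda S^{-1}
\]
for a scalar $\lambda$. Multiplying by $S$ and taking the trace gives $\lambda=1$.
Thus $\mu=\rho/(e^TSe)$ has moment matrix $S^{-1}$. Its kernel satisfies $K(t,t)=e^TSe$, and its density of states is $\rho$.
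\end{proof}

\subsection{When $\beta\neq2$}\label{sec:beta}

Let $\Sine$ be the bulk limit of the Gaussian and circular $\beta$-ensembles \cite{VV,KS}, normalized to have intensity one.

\begin{theorem}\label{thm:beta}
Fix $\beta>0$, and let $\xi_n$ be any sequence of $\beta$-ensembles.
Then $\xi_n\to\Sine$ in distribution if and only if $\rho_n$ converges vaguely to Lebesgue measure.
\end{theorem}

We say that a point process $\xi$ is \emph{Gibbs with weight $m$} if the following holds for every bounded Borel set $J$.
Given $\xi(J)$ and the points outside $J$, the points in $J$ form the $\beta$-ensemble with weight
\begin{equation}\label{eq:gibbs}
	1_J(x)\lim_{T\to\infty}\prod_{y\in\xi\setminus J,\ |y|\le T}\Big|1-\frac xy\Big|^\beta\;m(dx).
\end{equation}
For $m=\Leb$ these are the canonical DLR equations of \cite{DHLM}.
We use the following theorem of Chabredier and Lebl\'e \cite[Corollary 1.4 and Theorem 1.6]{CL}; see also \cite{Assiotis}.
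\emph{A point process of intensity one which is Gibbs with weight $\Leb$, and which satisfies
\begin{equation}\label{eq:good}
	\E(\xi(I)-|I|)^2\le C\log^2(2+|I|)
\end{equation}
for all intervals of length $|I|\ge1$, is $\Sine$.}
(In \cite{CL} the conditional law is written with a uniform neutralizing background, whose potential is constant in the symmetric limit.)

We will show that every limit point of $\xi_n$ is Gibbs with some weight, and then that constant intensity forces this weight to be $\Leb$.
We first need an auxiliary bound that does not depend on $\mu$.

\begin{lemma}\label{lem:conc}
Let $f$ be a real Lipschitz function supported in a bounded interval $I$, and let $\sigma=|I|\sup|f'|$.
For every $\beta$-ensemble,
\[
	\log\E\exp\int f\,d(\xi-\rho)\le\sigma+\frac{2\sigma^2}\beta .
\]
\end{lemma}

\begin{proof}
We use the discrete Pr\'ekopa--Leindler inequality of \cite{KL} and \cite[Theorem 1.2]{HKS}:
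if $g_1,\dots,g_4\ge0$ on $\Z^k$ satisfy $g_1(a)g_2(b)\le g_3(\lfloor\frac{a+b}2\rfloor)g_4(\lceil\frac{a+b}2\rceil)$ for all $a,b$, with coordinatewise rounding, then $\sum g_1\sum g_2\le\sum g_3\sum g_4$.

By approximation we may assume that $\mu$ is supported on $k<\infty$ points.
We encode a configuration $X$ by its counting function $h_X$, regarded as an element of $\Z^k$.
Given configurations $X,Y$, let $X',Y'$ have counting functions $\lfloor\frac12(h_X+h_Y)\rfloor$ and $\lceil\frac12(h_X+h_Y)\rceil$.
These are $N$-point sets with the same union and intersection as $X,Y$, so the product of the $\mu$-weights is unchanged.
Put $h=h_X-h_Y$ and $\tilde h=h_{Y'}-h_{X'}$. Then $\tilde h\in\{0,1\}$ is the parity of $h$.

A compactly supported step function $u$ with jumps $u_j$ at $t_j$ satisfies
\[
	\iint\frac{(u(x)-u(y))^2}{(|x-y|+\epsilon)^2}\,dxdy=-2\sum_{j,l}u_ju_l\log(|t_j-t_l|+\epsilon).
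\]
We apply this to $h$ and $\tilde h$, which have jumps $\pm1$ at the same points, subtract, and let $\epsilon\to0$.
With $\Delta$ the absolute value of the Vandermonde determinant, we obtain
\[
	G:=\log\frac{\Delta(X')\Delta(Y')}{\Delta(X)\Delta(Y)}
	=\frac18\iint\frac{(h(x)-h(y))^2-(\tilde h(x)-\tilde h(y))^2}{(x-y)^2}\,dxdy .
\]
The integrand is nonnegative. Hence the average of $(h(x)-h(y))^2$ over $I^2$ is at most $1+8G$, and
\[
	\sum_Xf-\sum_Yf=-\frac1{|I|}\iint_{I^2}f'(x)(h(x)-h(y))\,dxdy
	\le\sigma\sqrt{1+8G}\le\beta G+\sigma+\frac{2\sigma^2}\beta .
\]
The quoted inequality now gives $\E e^{\int fd\xi}\,\E e^{-\int fd\xi}\le e^{\sigma+2\sigma^2/\beta}$.
Applying Jensen's inequality to the second factor completes the proof.
\end{proof}

Let $\|Y\|_*=\sup_{p\ge1}p^{-1/2}(\E|Y|^p)^{1/p}$ be the sub-Gaussian norm.
Applying the lemma to multiples of $f$ gives
\begin{equation}\label{eq:subg}
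	\Big\|\int f\,d(\xi-\rho)\Big\|_*\le C_\beta\,\sigma .
\end{equation}
Thus, if $\xi_n$ converges in distribution, the variables $\int f\,d\xi_n$ have bounded means and are uniformly integrable.
This proves the ``only if'' part of Theorem~\ref{thm:beta}.

From now on assume that $\rho_n\to\Leb$, and pass to a subsequence along which $\xi_n\to\xi$.
Then $\E\xi=\Leb$, and $\xi$ satisfies~\eqref{eq:subg}.
The indicator of an interval $I$ lies between two trapezoidal functions with integrals $|I|+O(1)$.
By a dyadic partition of unity, each of these is a sum of $O(\log(2+|I|))$ functions with $\sigma=O(1)$. Therefore
\begin{equation}\label{eq:disc}
	\big\|\xi(I)-|I|\big\|_*\le C\log(2+|I|).
\end{equation}
This gives~\eqref{eq:good}.
Let $D$ be the primitive of $\xi-\Leb$ with $D(0)=0$.
By~\eqref{eq:disc} and the Borel--Cantelli lemma, $D(x)=O(\log^2|x|)$ as $|x|\to\infty$, almost surely.
So the limit in~\eqref{eq:gibbs} exists, and it is unchanged if the window $[-T,T]$ is translated by a fixed amount.

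\begin{lemma}\label{lem:gibbs}
The process $\xi$ is Gibbs with weight $e^{-V(x)}dx$ for some locally bounded measurable function $V$.
\end{lemma}

\begin{proof}
Let $J=[-R,R]$ with $R\ge1$. Constants may depend on $R$ and $\beta$.
Fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, and put $\chi_T(y)=\chi(y/T)$.
For $x\in J$ and $T\ge2R$ let $\ell_x(y)=\log|1-x/y|$ and
\[
	H_{n,T}(x)=\int(1-\chi_T)\ell_x\,d(\xi_n-\rho_n),\qquad
	c_{n,T}(x)=\int(\chi_T-\chi_{2R})\ell_x\,d\rho_n .
\]
Expand $\ell_x$ in powers of $x$ and apply~\eqref{eq:subg} to the functions $(\chi_{2^{j+1}T}-\chi_{2^jT})(y)\,y^{-p}$, for which $\sigma\le Cp(2^jT)^{-p}$.
Summing over $j\ge0$ and $p\ge1$ gives
\begin{equation}\label{eq:far}
	\Big\|\sup_J|H_{n,T}|\Big\|_*\le C/T .
\end{equation}
Let $m_n$ be the probability measure on $J$ proportional to $\exp\big(\beta\int(1-\chi_{2R})\ell_x\,d\rho_n\big)\mu_n(dx)$.
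Given $\xi_n(J)$ and the points outside $J$, the points in $J$ form the $\beta$-ensemble with weight
\begin{equation}\label{eq:cond}
	\exp\bigg(\beta H_{n,T}(x)-\beta c_{n,T}(x)+\beta\int_{J^c}\chi_T\ell_x\,d\xi_n\bigg)m_n(dx).
\end{equation}

We first show that $m_n$ does not degenerate.
Take $T=2R$, and put $H=\sup_J|H_{n,2R}|$ and $k=\xi_n([-4R,4R])$.
Given the other points and the event $x_a\in J$, the point $x_a$ has a probability density $q_a$ with respect to $m_n$, and
\begin{equation}\label{eq:one}
	q_a(x)\propto e^{\beta H_{n,2R}(x)}\prod_{b\ne a}|x-x_b|^{\beta\chi_{2R}(x_b)},
	\qquad
	\frac{d\rho_n}{dm_n}(x)=\E\sum_{a:\,x_a\in J}q_a(x)\quad\text{on }J.
\end{equation}
By the second moment method, the probability that $\xi_n(J)\ge1$ is bounded below.
For fixed $\epsilon>0$ and large $n$, the probability of a point within distance $\epsilon$ of $x$ is at most $3\epsilon$, uniformly in $x\in J$.
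So we can choose $\epsilon$ and $C$ such that, with probability bounded below, $\xi_n(J)\ge1$, $H+k\le C$, and no point lies within $\epsilon$ of $x$.
On this event $q_a(x)$ is bounded below.
Hence $m_n\le C\rho_n$ for large $n$, and along a subsequence $m_n$ converges weakly to a probability measure $m_\infty\le C\,\Leb$.

By~\eqref{eq:far}, deleting $H_{n,T}$ from~\eqref{eq:cond} changes the conditional law by $O(1/T)$ in expected total variation, uniformly in $n$.
For fixed $T$ the remaining conditional law passes to the limit as $n\to\infty$.
Indeed, its weight is a continuous function of finitely many exterior points, $\xi$ has no point on $\partial J$, and the limiting normalization constant is positive because $m_\infty$ has no atoms.
Letting $T\to\infty$, we obtain~\eqref{eq:gibbs} for $J$ with $m=e^{-\beta c}m_\infty$, where $c=\lim_T\lim_nc_{n,T}$ is continuous.

Now~\eqref{eq:far} and~\eqref{eq:one} also hold for $\xi$, $\Leb$ and $m_\infty$.
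Since $m_\infty\le C\,\Leb$, Jensen's inequality applied to the normalization constant of $q_a$ gives $q_a\le e^{2\beta H+Ck}$.
As $H$ and $k$ are sub-Gaussian, $\Leb\le Cm_\infty$ on $J$.
So the density of $m$ is bounded above and below on $J$.

The Gibbs property passes to subsets of $J$ by further conditioning, and it determines $m$ up to a constant factor.
Hence the weights obtained for different $R$ can be normalized to agree.
\end{proof}

The last step is a Mermin--Wagner argument in the style of \cite{FP}, which was applied to the log-gas without potential in \cite{CL}.
We know nothing about the size or smoothness of $V$ beyond local boundedness.
The new point is to choose the two deformations so that $V$ cancels exactly, which is possible because the intensity is constant.

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
It remains to show that $V$ is constant.
Let $u\in C_c^\infty(\R)$ with $|u'|\le\frac12$, and put $\varphi(x)=x+u(x)$ and $[u](x,y)=\frac{u(x)-u(y)}{x-y}$.
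By Lemma~\ref{lem:gibbs}, the relative entropy of the law of $\varphi(\xi)$ with respect to that of $\xi$ is
\[
	\mathcal H(u)=\E\bigg[\sum_{x\in\xi}\big(V(\varphi(x))-V(x)-\log\varphi'(x)\big)-\frac\beta2\sum_{x\ne y\in\xi}\log\big(1+[u](x,y)\big)\bigg].
\]
Double sums are limits of sums over $[-T,T]^2$, and they converge in $L^1$ by~\eqref{eq:disc}.
Using $\E\xi=\Leb$ and $-\log(1+t)\le-t+t^2$ for $|t|\le\frac12$, we get
\begin{equation}\label{eq:ent}
	0\le\mathcal H(u)\le\int(V\circ\varphi-V)\,dx+\int u'^2\,dx-\frac\beta2\mathcal L(u)+\frac\beta2\mathcal Q(u),
\end{equation}
where $\mathcal L(u)=\E\sum_{x\ne y}[u](x,y)$ and $\mathcal Q(u)=\E\sum_{x\ne y}[u](x,y)^2$.

In $\mathcal L(u)$ we may include the diagonal, whose mean is $\int u'=0$, and write $\xi=\Leb+dD$.
The mixed terms have mean zero, and $\iint_{[-T,T]^2}[u]=2\int u(x)\log\frac{T+x}{T-x}\,dx\to0$.
We integrate the last term by parts; the boundary terms have mean $O(T^{-1}\log T)$.
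By~\eqref{eq:disc},
\begin{equation}\label{eq:L}
	|\mathcal L(u)|\le C\iint\big|\partial_x\partial_y[u]\big|\log(2+|x|)\log(2+|y|)\,dxdy .
\end{equation}
Write $\br x=\sqrt{1+x^2}$. We will use the implication
\begin{equation}\label{eq:dd}
	|u^{(j)}(x)|\le\epsilon\br x^{-1-j}\ \ (0\le j\le3)
	\quad\Longrightarrow\quad
	\big|\partial_x\partial_y[u]\big|\le C\epsilon\br x^{-2}\br y^{-2}.
\end{equation}
If $|x-y|\le\frac12\max(\br x,\br y)$, this follows from $[u]=\int_0^1u'(tx+(1-t)y)\,dt$.
Otherwise it follows from $\partial_x\partial_y[u]=(u'(x)+u'(y)-2[u])/(x-y)^2$.

Fix $\tau\in[-1,1]$, let $M$ be large, and set
\[
	\psi(x)=\tau\chi\Big(\frac{\log\br x}M\Big),\qquad
	\varphi_t=(\mathrm{id}+t\psi)^{-1},\qquad u_\pm=\varphi_{\pm1}-\mathrm{id}.
\]
Then $|\psi^{(j)}(x)|\le C_jM^{-1}\br x^{-j}$ for $j\ge1$.
We add the inequalities~\eqref{eq:ent} for $u_+$ and $u_-$.
A change of variable gives
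\[
	\int(V\circ\varphi_{\pm1}-V)\,dx=\pm\int V\psi'\,dx ,
\]
so the potential cancels. Also $\int u_\pm'^2\le C/M^2$. Next,
\[
	u_++u_-=\int_{-1}^1(1-|t|)\,\partial_t^2\varphi_t\,dt,\qquad
	\partial_t^2\varphi_t=\bigg(\frac{2\psi\psi'}{(1+t\psi')^2}-\frac{t\psi^2\psi''}{(1+t\psi')^3}\bigg)\circ\varphi_t .
\]
Thus $u_++u_-$ satisfies~\eqref{eq:dd} with $\epsilon=C/M$, and $|\mathcal L(u_+)+\mathcal L(u_-)|\le C/M$.
Finally, let $I_j=\{e^j\le\br x<e^{j+1}\}$, so that $\E\xi(I_j)^2\le Ce^{2j}$.
Since $u_\pm=\mp\psi\circ\varphi_{\pm1}$, on $I_j\times I_l$ with $j\le l$ we have $|[u_\pm]|\le C(1+l-j)e^{-l}/M$, and $[u_\pm]=0$ if $j>2M+1$. Hence
\[
	\mathcal Q(u_\pm)\le\frac C{M^2}\sum_{0\le j\le2M+1}\ \sum_{l\ge j}(1+l-j)^2e^{j-l}\le\frac CM .
\]
Altogether $\mathcal H(u_+)\le C/M$.
On $|x|\le e^M-2$ we have $\varphi_1(x)=x-\tau$.
Letting $M\to\infty$ and using Pinsker's inequality, we conclude that $\xi$ is stationary.

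It follows that $\xi$ is also Gibbs with weight $e^{-V(x+\tau)}dx$, for every $\tau$.
So $V(x+\tau)-V(x)$ is almost everywhere constant in $x$, and $V(x)=bx+b'$ almost everywhere.
To find $b$, apply~\eqref{eq:ent} to $u(x)=\pm\chi(x/M)$.
Scaling in~\eqref{eq:L} and~\eqref{eq:dd} gives $\mathcal L(u)=O(M^{-1}\log^2M)$.
Also $[u]^2\le CM^{-2}\br{x/M}^{-2}\br{y/M}^{-2}$, so $\mathcal Q(u)=O(1)$.
Thus $0\le\pm bM\int\chi+O(1)$ for both signs, and $b=0$.

Hence $\xi$ is Gibbs with weight $\Leb$ and satisfies~\eqref{eq:good}, so it is $\Sine$.
Since $\xi_n$ is tight and $\xi$ was an arbitrary limit point, the theorem follows.
\end{proof}

\section{Example}

We return to $\beta=2$.
By Theorem~\ref{thm:main}, one solvable ensemble with a given limiting density identifies the limit of all others with that density.
The oscillatory ensembles of \cite{Baik} thus give the following universality theorem.

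\begin{cor}\label{cor:per}
Let $\rho$ be a positive measure on $\R$ with period $\omega\in(0,1]$ and $\rho([0,\omega))=\omega$.
If $\xi_n$ are any unitary ensembles with $\rho_n\to\rho$ vaguely, then their $m$-point correlation measures converge vaguely to
\begin{equation}\label{eq:per}
	\det\bigg[\frac{\sin\pi(x_a-x_b)}{\pi(x_a-x_b)}\bigg]_{a,b=1}^m\rho(dx_1)\cdots\rho(dx_m).
\end{equation}
\end{cor}

\begin{proof}
Let $\Lambda=\lceil N/\omega\rceil\ge N$.
Let $\mu$ be the probability measure on the unit circle made of $\Lambda$ rescaled copies of one period of $\rho$.
As in \cite[Lemma 1]{Baik}, invariance under rotation by $2\pi/\Lambda$ implies that $1,z,\dots,z^{N-1}$ are orthonormal.
The correlation measures of the circular ensemble with weight $\mu$ are therefore
\[
	\det\bigg[\frac{\sin\frac N2(\theta_a-\theta_b)}{N\sin\frac12(\theta_a-\theta_b)}\bigg]_{a,b=1}^m\prod_{a=1}^mN\mu(d\theta_a).
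\]
In the variable $x=\frac N\pi\tan\frac\theta2$, the measure $N\mu$ tends to $\rho$, and the above tends to~\eqref{eq:per}.
This identifies $\calP_\rho$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

For the cosine potential considered in \cite{Baik}, $\rho(dx)$ is proportional to $e^{t\cos(2\pi x/\omega)}dx$.
At $t=0$, Corollary~\ref{cor:per} says that a constant limiting density forces the sine process.
As $t\to\infty$, $\rho$ tends to $\omega\sum_{k\in\Z}\delta_{k\omega}$, and~\eqref{eq:per} becomes the discrete sine process on $\omega\Z$.
Hence any unitary ensembles whose density of states concentrates evenly on this lattice converge to the discrete sine process, whatever the shape or the depth of the wells.

In the same way, the edge limit of the Gaussian unitary ensemble shows that $\calP_\rho$ is the Airy point process when $\rho(dx)=(\mathrm{Ai}'(x)^2-x\,\mathrm{Ai}(x)^2)\,dx$.
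Every sequence of unitary ensembles with this limiting density converges to it.

We finally note that these statements depend on the polynomial structure of~\eqref{eq:density} and fail for general determinantal processes.
The Fourier transform of the indicator of any set of measure one is the kernel of a determinantal process with constant density one.
By Theorem~\ref{thm:main}, the sine process is the only one of these that is a limit of unitary ensembles.

\end{document}
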